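# Cliques, Colorings, and the Cost of Monotonic Improvement in Experimental Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunin, François and Bonvin make every experiment lower the cost by imposing a Taylor bound built from entrywise bounds on the Hessian. This bound is sharp for one step, and we ask how much it loses over a whole run. We assume exact gradients and $n$ variables. Pure second derivatives are bounded by 1, while mixed ones are bounded by $b\ge1$ on the edges of a graph and are zero or very small elsewhere.

For bound-constrained problems with cost gap $\Delta$ and small $\varepsilon$, the best method that obeys the Taylor bound needs $\Theta(\chi_f\Delta/\varepsilon^2)$ experiments in the worst case to reach Fritz John error $\varepsilon^2$, where $\chi_f$ is the fractional chromatic number. Every monotone method needs $\Omega(\omega\Delta/\varepsilon^2)$, where $\omega$ is the clique number, and we give one that needs $O(\omega^2\log(nb)\,\Delta/\varepsilon^2)$. For these problems the loss is thus a constant factor on perfect graphs and never exceeds $O(n)$. For $b=1$ it is $\Omega(n/\log^4n)$ on almost every graph. The method also stays feasible under constraints that obey the same Hessian bounds. With one linear constraint, it gains a factor $\Omega(b/\log 2b)$ already in two variables.

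## 1. The Monotonic Experimental Optimization Problem

We study the problem

$$
\begin{array}{rl}
\underset{u}{\text{minimize}} & \phi(u)\\
\text{subject to} & g_j(u)\le0,\quad j=1,\dots,m,\\
& u\in\mathcal I=\prod_{i=1}^n[u_i^L,u_i^U],
\end{array}\tag{1.1}
$$

with $n\ge2$ and $m\ge0$. An *experiment* at $u\in\mathcal I$ reveals the exact values and gradients of $f_0=\phi$ and $f_j=g_j$ at $u$. A method chooses experiments $u_1,u_2,\dots$ adaptively from a given $u_0$. It is *feasible-side* if all of them satisfy the constraints, and *monotone* if $\phi(u_{k+1})\le\phi(u_k)$ for all $k$. Both requirements also apply to experiments made only to gather information.

Bunin, François and Bonvin [1] obtain monotonicity from known bounds $|\partial_i\partial_l\phi|<M_{il}$. Their Condition (3.7) is

$$
\nabla\phi(u_k)^Td+\tfrac12|d|^TM|d|\le0,\qquad d=u_{k+1}-u_k,\tag{1.2}
$$

where $|d|$ is taken componentwise. We call a method *Taylor-certified* if all its steps satisfy (1.2). In [1, §7.2], this condition is identified as the reason why thousands of experiments are spent on the Rosenbrock function.

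At first sight nothing can be done about this. If (1.2) fails, the step raises the cost of an admissible quadratic that has the same value and gradient at $u_k$ and Hessian entries close to $M_{il}\operatorname{sign}(d_id_l)$. We will show, however, that earlier experiments can exclude almost all of this curvature.

Let $G$ be a graph on $\{1,\dots,n\}$ whose edges mark the variables that may interact. Write $\omega$ for its clique number and

$$
\chi_f=\max\Big\{\sum_iw_i:\ w\ge0,\ \sum_{i\in S}w_i\le1\text{ for every independent set }S\Big\}\tag{1.3}
$$

for its fractional chromatic number. Our assumptions are the following.

- **A1:** The functions $f_0,\dots,f_m$ are $C^2$ near $\mathcal I$, and every side of $\mathcal I$ has length at least 1.
- **A2:** The point $u_0$ is feasible.
- **A3:** On $\mathcal I$ we have $|\partial_i\partial_lf_j|<M_{il}$ for all $i,l,j$. Here $M_{ii}=1$, $M_{il}=b\ge1$ on the edges of $G$, and $M_{il}=\eta$ on the non-edges, with $0<\eta\le1/(48n^{\omega+2})$.

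The number $\eta$ stands for "no interaction" while keeping the strict inequalities of [1]. Neither convexity nor a bound on third derivatives is assumed.

As in [1], optimality is measured by the Fritz John (FJ) error

$$
\mathcal E(u)=\min\Big\{\Big\|\sum_{j=0}^m\mu_j\nabla f_j(u)-\zeta^L+\zeta^U\Big\|^2+\sum_{j=1}^m(\mu_jg_j(u))^2+\sum_{i=1}^nc_i^2\Big\},
$$

where $c_i\ge0$ is given by $c_i^2=(\zeta_i^L(u_i-u_i^L))^2+(\zeta^U_i(u_i^U-u_i))^2$. The minimum is over nonnegative multipliers $(\mu,\zeta^L,\zeta^U)$ of unit norm. The choice of that norm is left open in [1], and we take the 1-norm. Elsewhere, $\|\cdot\|$ is the Euclidean or spectral norm.

A method is given $\mathcal I$, $M$, $u_0$ and $\varepsilon$. We let $N$ be the first index with $\mathcal E(u_N)\le\varepsilon^2$, and $\Delta$ the difference between $\phi(u_0)$ and the optimal value. For $m=0$, fixed $\Delta>0$ and sufficiently small $\varepsilon$, we prove the following bounds. The worst case is over all costs and boxes, and the implied constants are absolute.

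| Class of methods | Worst-case $N\varepsilon^2/\Delta$ | Result |
|---|---|---|
| Best Taylor-certified method | $\Theta(\chi_f)$ | Theorem 3.2 |
| Every monotone method | $\Omega(\omega)$ | Theorem 3.3 |
| The monotone method of Section 5 | $O(\omega^2\log(nb))$ | Theorem 6.4 |

Earlier work is reviewed in Section 2, and the lower bounds are proved in Section 3. Section 4 contains the main tool: after slight smoothing, the Hessian varies locally by only $\omega^2$ times a logarithm, although its norm may be of order $nb$. Sections 5 and 6 turn this into a feasible-side, monotone method for (1.1). Section 7 gives the two separating examples, and Section 8 lists what remains open.

## 2. Existing Methods and Guarantees

### 2.1. Safe Methods

The framework of [1] has been refined by allowing older reference points and separate lower and upper constants [2], and by using local constants or convexity [3]. Other safe methods use logarithmic barriers [4] or local quadratic upper bounds [5, 6]. These methods certify a step by an expansion about one earlier point. Where they use curvature, they use a worst-case bound, which under A3 can be of order $nb$ in the spectral norm.

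Lower bounds for finding stationary points are known in high dimension [7] and in fixed dimension [8]. They concern unrestricted queries and spectral smoothness bounds. We know of no earlier analysis of the number of monotone experiments needed under entrywise bounds.

### 2.2. Methods That Exploit Structure

A function with a sparse Hessian is partially separable [9]. Colorings are used to estimate sparse Hessians [10] and to update coordinates in parallel [11]. For sums of *convex* terms in $\omega$ variables each, Richtárik and Takáč [12] showed that $\omega$ governs the admissible parallel step. Theirs is the closest precedent for our upper bound. Without convexity it has no single-step analogue, as Theorem 3.2 shows.

Several of our tools are borrowed. Theorem 3.2 uses the exchange argument of Motzkin and Straus [13]. Lemma 4.1 is a robust form of a bound on $L_1$ influences due to Filmus, Hatami, Keller and Lifshitz [14, Theorem 3.3], which belongs to the polynomial method of [15]. In fixed dimension, it is classical that pure second derivatives control mixed ones up to a logarithm, but not uniformly [16]. The new point in Theorem 4.2 is a spectral-norm estimate in which $\omega^2$ replaces the dimension. Our algorithm combines a method-of-centers subproblem [17] with least-change secant updates [18]. Counting those updates as learning errors is in the spirit of [19].

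## 3. Lower Bounds on the Number of Experiments

### 3.1. Linear Test Problems

Fix $\Delta>0$ and a unit vector $x\ge0$, and put $a=8\varepsilon x$. The *test problem* has $m=0$, $\phi(u)=-a^Tu$, $u_0=0$ and $\mathcal I=\prod_i[0,R_i]$. Here $R_i=\Delta a_i/\|a\|^2$ if $a_i>0$, and $R_i=1$ otherwise. Its cost gap is $\Delta$. We take $\varepsilon\le1/(26\sqrt n)$, and small enough that every $R_i\ge1$.

**Lemma 3.1 (Progress needed on a test problem).** *If $u\in\mathcal I$ and $a^Tu\le\Delta/4$, then $\mathcal E(u)>\varepsilon^2$.*

*Proof.* Suppose that some multipliers give $\|e\|^2+\|c\|^2\le\varepsilon^2$, where $e=-\mu_0a-\zeta^L+\zeta^U$. One of the two bounds on $u_i$ has slack at least $1/2$, so $\min(\zeta_i^L,\zeta_i^U)\le2c_i$. Hence $\zeta_i^L+\zeta_i^U\le4c_i+|e_i|+a_i$. These terms sum to at most $13\sqrt n\,\varepsilon\le1/2$, which gives $\mu_0\ge1/2$.

Let $T=\{i:u_i\le R_i/2\}$. From $a^Tu\le\Delta/4$ we get $\sum_{i\notin T}a_i^2\le\|a\|^2/2$, and so $\sum_{i\in T}a_i^2\ge32\varepsilon^2$. For $i\in T$,

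$$(\mu_0a_i)^2\le(\zeta_i^U+|e_i|)^2\le(2c_i+|e_i|)^2\le5(c_i^2+e_i^2).$$

Summing over $T$ yields $8\varepsilon^2\le5\varepsilon^2$, a contradiction. ∎

### 3.2. Taylor-Certified Methods

**Theorem 3.2 (The cost of Condition (1.2)).** *Let $m=0$.*

1. *For every $\Delta>0$ and all sufficiently small $\varepsilon$, there is a test problem on which every Taylor-certified method has $N\ge\chi_f\Delta/(512\varepsilon^2)$.*
2. *There is a Taylor-certified method with $N\le4\chi_f\Delta/\varepsilon^2$ on every problem satisfying A1–A3.*

*Proof.* For the first part, let $w$ attain (1.3) and take $x_i=\sqrt{w_i/\chi_f}$. Let $A_G$ be the adjacency matrix of $G$, and put

$$\Psi(y)=a^Ty-\tfrac12\|y\|^2-\tfrac12y^TA_Gy,\qquad y\ge0.$$

This function attains its maximum. Choose a maximizer of smallest support. If the support contained an edge $il$, then $\Psi$ would be affine, and hence constant, along the line that transfers mass from $y_i$ to $y_l$. Following that line would shrink the support. The support $S$ is therefore independent, and

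$$\max\Psi\le\tfrac12\sum_{i\in S}a_i^2\le32\varepsilon^2/\chi_f.$$

A step satisfying (1.2) lowers the cost by $\gamma=a^Td\ge\frac12|d|^TM|d|$. Thus

$$\Psi(|d|/2)\ge\tfrac12\gamma-\tfrac18|d|^TM|d|\ge\gamma/4,$$

so $\gamma\le128\varepsilon^2/\chi_f$. Lemma 3.1 now gives the claim.

For the second part, let $s_i$ be the distance from $u_i$ to its bound in the direction $-\partial_i\phi(u)$, and put $r_i=\min(|\partial_i\phi(u)|,s_i)$, with $r_i=0$ if $\partial_i\phi(u)=0$. Take $\mu_0=1$, give that bound the multiplier $|\partial_i\phi(u)|$ whenever $s_i<|\partial_i\phi(u)|$, and set the other multipliers to zero. Normalizing divides by a number at least as large as each multiplier, which shows that $\mathcal E(u)\le\|r\|^2$.

While $\mathcal E(u)>\varepsilon^2$, (1.3) therefore provides an independent set $S$ with $\sum_{i\in S}r_i^2\ge\varepsilon^2/\chi_f$. Move each coordinate $i\in S$ downhill by $r_i$. Then $\nabla\phi(u)^Td\le-\|d\|^2$ and $|d|^TM|d|\le(1+n\eta)\|d\|^2\le\frac32\|d\|^2$. So (1.2) holds, and the cost falls by at least $\varepsilon^2/(4\chi_f)$. ∎

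The lower bound holds for any choice of targets and projection parameters in [1]. It also holds if each step may be certified from any older experiment, as in [2]. Indeed, following the references back from $u_N$ gives a chain of at most $N$ steps that satisfy (1.2).

### 3.3. Arbitrary Monotone Methods

**Theorem 3.3 (A lower bound for all monotone methods).** *Let $m=0$. Suppose that a possibly randomized method is monotone up to time $N$ with probability at least $3/4$ on every problem satisfying A1–A3. For every $\Delta>0$ and all sufficiently small $\varepsilon$, there is a test problem on which $\mathbb E N\ge2^{-14}\omega\Delta/\varepsilon^2$.*

*Proof.* Let $a_i=\alpha:=8\varepsilon/\sqrt\omega$ on a maximum clique and $a_i=0$ elsewhere. Choose a $C^2$ function $\psi$ that vanishes on $(-\infty,0]$, has $0\le\psi''<1$, and satisfies $\psi(t)\ge t^2/3$ for $t\ge6\alpha^2$. For $z\in[0,\Delta/4)$, the cost

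$$\phi_z(u)=-a^Tu+\alpha^{-2}\psi(a^Tu-z)$$

satisfies A3, since its Hessian entries equal $\psi''$ on the clique and vanish elsewhere.

Run the method on the test problem and write $s_k=a^Tu_k$. We may assume that $N$ is almost surely finite, so that $s_N>\Delta/4$ by Lemma 3.1. Call step $k$ *long* if $s_{k+1}-s_k>12\alpha^2$. Call $z$ *exposed* if the first step with $s_{k+1}>z$ is long and $z\le(s_k+s_{k+1})/2$.

With the same random choices, the run on $\phi_z$ performs the same experiments up to and including that step, and it has not reached error $\varepsilon^2$ before it. If $z$ is exposed, then

$$\phi_z(u_{k+1})-\phi_z(u_k)\ge-(s_{k+1}-s_k)+\frac{(s_{k+1}-s_k)^2}{12\alpha^2}>0.$$

Each $z$ is therefore exposed with probability at most $1/4$. The measure $X$ of the exposed set thus satisfies $\mathbb EX\le\Delta/16$.

With probability at least $3/4$, the run on the test problem is monotone. The intervals $[s_k,s_{k+1})$, $k<N$, are then disjoint and cover $[0,\Delta/4)$. At least half of the part covered by long steps is exposed, so $\Delta/4\le12\alpha^2N+2X$. Taking expectations gives $3\Delta/16\le12\alpha^2\,\mathbb EN+\Delta/8$. Hence $\mathbb EN\ge\omega\Delta/(12288\,\varepsilon^2)$. ∎

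**Corollary 3.4 (Limits on any improvement).** *Let $m=0$, fix $\Delta>0$, and let $\varepsilon$ be sufficiently small. In the worst case, the best Taylor-certified method is slower than the best monotone method by a factor $O(\chi_f/\omega)$. This factor is bounded for perfect graphs. If $M$ is instead any symmetric matrix with positive entries and largest diagonal entry 1, the factor is $O(n)$.*

*Proof.* The first claim combines Theorems 3.2 and 3.3, and perfect graphs have $\chi_f=\omega$. For general $M$, use the best single coordinate in Theorem 3.2(2), which gives $N\le2n\Delta/\varepsilon^2$. In Theorem 3.3, replace the clique by one index with $M_{ii}=1$. ∎

## 4. Near-Constancy of the Hessian

The perturbation in Theorem 3.3 switches on curvature inside a clique without being noticed in advance. We now show that not much more can be switched on. We use Markov's inequality, which states that a real polynomial $q$ of degree at most $\omega$ satisfies $\max_{[0,1]}|q'|\le2\omega^2\max_{[0,1]}|q|$.

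For two points $y,y'$ of a box $B$ and $V\subseteq\{1,\dots,n\}$, let $y^V$ be the point that agrees with $y'$ on $V$ and with $y$ elsewhere. For $T$ disjoint from $V$, define the mixed difference

$$\square_TF(y^V)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(y^{V\cup U}).$$

**Lemma 4.1 (Total effect of single-variable changes).** *Suppose that $|F|\le\bar F$ on $B$, and that $\binom n{\omega+1}|\square_TF(y^V)|\le\bar F$ for all disjoint $T,V$ with $|T|=\omega+1$. Then*

$$\sum_{j=1}^n|F(y^{\{j\}})-F(y)|\le8\omega^2\bar F.$$

*Proof.* Fix a set $A$ of indices. Let $V$ contain each element of $A$ independently with probability $\theta$, and put $\pi(\theta)=\mathbb EF(y^V)$. The expectation is affine in each separate inclusion probability, so

$$\frac{\pi^{(k)}(\theta)}{k!}=\sum_{T\subseteq A,\ |T|=k}\mathbb E\,\square_TF(y^{V\setminus T}).$$

On $[0,1]$ we thus have $|\pi|\le\bar F$ and $|\pi^{(\omega+1)}|/(\omega+1)!\le\bar F$. The Taylor polynomial of $\pi$ of degree $\omega$ at 0 is therefore bounded by $2\bar F$ on $[0,1]$. Markov's inequality gives

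$$\Big|\sum_{j\in A}\big(F(y^{\{j\}})-F(y)\big)\Big|=|\pi'(0)|\le4\omega^2\bar F.$$

Apply this once to the positive terms and once to the negative terms. ∎

From now on, $L=nb$. Under A3, this bounds both the Frobenius and the spectral norm of every Hessian.

**Theorem 4.2 (One matrix serves a whole neighborhood).** *Let $f$ satisfy A1 and A3, let $z\in\mathcal I$, and let $0<\sigma\le\rho\le1/(8L^2)$. Put $K=\lceil\log_2(16L^5\rho/\sigma)\rceil$. There is a symmetric matrix $H^*$ with $\|H^*\|_F\le L$ such that*

$$\|\nabla f(v)-\nabla f(u)-H^*(v-u)\|\le54\,\omega^2K\,\|v-u\|+\sigma$$

*for all $u,v\in\mathcal I$ within distance $\rho$ of $z$.*

*Proof. Smoothing.* Let $B=\prod_iB_i$ with $B_i=[u_i^L,u_i^U]\cap[z_i-\frac14,z_i+\frac14]$, and let $h=\sigma/(2L^2)$. By A1, each $B_i$ has length at least $1/4$, and there is a sign $\xi_i$ with $B_i+\xi_i[0,h]\subseteq[u_i^L,u_i^U]$. For $u\in B$, let $\tilde f(u)$ be the average of $f$ over $u+\prod_i\xi_i[0,h]$.

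The function $\tilde f$ obeys the bounds in A3, and $\|\nabla\tilde f-\nabla f\|\le L\sqrt n\,h\le\sigma/2$. Each of its second derivatives is a moving average of a function bounded by $b$, and so is $(2b/h)$-Lipschitz in each coordinate. We take $H^*=\nabla^2\tilde f(z)$. By integration along the segment from $u$ to $v$, it suffices to prove

$$|x^T(\nabla^2\tilde f(u)-\nabla^2\tilde f(z))x|\le54\,\omega^2K\tag{4.1}$$

for every unit vector $x$ and every $u\in\mathcal I$ with $\|u-z\|\le\rho$. The diagonal entries contribute at most 2.

*Intervals adapted to $x$.* Put $w_i=|x_i|+n^{-1/2}$ and $r_t=2^{-t}L^2\rho$. Then $w_i\le2$, $\sum_i|x_i|w_i\le2$, and $\rho\le w_ir_0\le1/4$. We can therefore choose an interval $J_i^0\subseteq B_i$ of length $w_ir_0$ that contains both $u_i$ and $z_i$.

For each $y\in\{u,z\}$ separately, let $J_i^{t+1}$ be a half of $J_i^t$ containing $y_i$. Let $D_i^t$ be the divided difference in variable $i$ between the endpoints of $J_i^t$, and set

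$$Q_t(y)=\sum_{i\ne j}x_ix_j\,D_i^tD_j^t\tilde f(y).$$

Here $D_i^tD_j^t\tilde f(y)$ is the mean of $\partial_i\partial_j\tilde f$ over $J_i^t\times J_j^t$, with the other coordinates fixed as in $y$.

*The coarsest scale.* The operators $D_i^0$ are the same for $u$ and $z$. The function $D_i^0D_j^0\tilde f$ does not depend on variables $i$ and $j$. Its derivative in any other variable $l$ is $D_i^0(D_j^0\partial_l\tilde f)$. Since $|D_j^0\partial_l\tilde f|\le b$, this derivative is at most $2b\sqrt n/r_0$ in absolute value. Using $\|u-z\|_1\le\sqrt n\rho$ and $\|x\|_1^2\le n$, we obtain

$$|Q_0(u)-Q_0(z)|\le2bn^2\rho/r_0\le2.\tag{4.2}$$

*The finest scale.* The Lipschitz bound on the second derivatives gives

$$\Big|Q_K(y)-\sum_{i\ne j}x_ix_j\,\partial_i\partial_j\tilde f(y)\Big|\le n\cdot\frac{2b}h\cdot4r_K=\frac{16L^5\rho}{\sigma}\,2^{-K}\le1.\tag{4.3}$$

*Consecutive scales.* Fix $t$ and put $F_i=(D_i^{t+1}-D_i^t)\tilde f$. Operators in different variables commute, so

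$$Q_{t+1}(y)-Q_t(y)=\sum_ix_i\sum_{j\ne i}x_j\,(D_j^{t+1}+D_j^t)F_i(y).\tag{4.4}$$

Up to sign, $F_i$ is half the difference between the means of $\partial_i\tilde f$ over the two halves of $J_i^t$. The bound $|\partial_i^2\tilde f|\le1$ therefore gives $|F_i|\le\bar F_i:=w_ir_t/4$ on all of $B$.

We apply Lemma 4.1 to $F_i$, taking for $y'$ the vector of all left endpoints, or of all right endpoints, at level $t$ or $t+1$. In each case $|y'_j-y_j|\le2r_t$. To check the hypothesis, let $|T|=\omega+1$. If $i\in T$, then $\square_TF_i=0$. Otherwise we use the fact that $T$ contains a non-edge, so that

$$|\square_T\tilde f|\le2^{\omega-1}\eta(2r_t)^2.$$

The operator $D_i^{t+1}-D_i^t$ has coefficients of total absolute value at most $6/(w_ir_t)$. Since $2^{\omega+1}\binom n{\omega+1}\le2n^{\omega+1}$ and $w_i^2\ge1/n$,

$$\binom n{\omega+1}|\square_TF_i|\le\frac{12\,n^{\omega+1}\eta\,r_t}{w_i}\le\frac{r_t}{4nw_i}\le\bar F_i.$$

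The lemma thus applies. As $|x_j|\le w_j$, it yields

$$\sum_{j\ne i}|x_j|\,|D_j^tF_i(y)|\le\frac{16\,\omega^2\bar F_i}{r_t}=4\omega^2w_i,$$

and twice this bound for $D_j^{t+1}$. By (4.4), $|Q_{t+1}(y)-Q_t(y)|\le24\omega^2$.

Sum this estimate over $0\le t<K$ and both choices of $y$, and add (4.2), (4.3) and the diagonal terms. The left side of (4.1) is then at most $48\omega^2K+6\le54\omega^2K$. ∎

## 5. A Probe-and-Step Method

The matrices supplied by Theorem 4.2 are unknown, and the experiments used to learn them must themselves be feasible and monotone. We keep estimates $H=(H_0,\dots,H_m)$ and test them along each proposed step with two short probes.

At a feasible point $u$, put $\nu_0=0$ and $\nu_j=g_j(u)$ for $j\ge1$, and define

$$q_H(d)=\max_{0\le j\le m}\Big[\nu_j+\nabla f_j(u)^Td+\tfrac12d^TH_jd\Big].$$

Write $\ell$ for the convex function obtained when all $H_j=0$. Both functions vanish at $d=0$. Steps are global solutions of

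$$\mathrm S(H,\lambda):\qquad\text{minimize }\ q_H(d)+\lambda\|d\|^2\quad\text{subject to }\ u+d\in\mathcal I,\ \ \|d\|\le\varepsilon.$$

Any solution satisfies $-q_H(d)\ge\lambda\|d\|^2$. Finding one requires no experiments.

**Initialization**

Set $u:=u_0$, $P=100L$, $\beta=P^{-4}$, $\theta=P^{-6}$, $\tau=P^{-8}$, and

$$W=\lceil(m+1)L^2\rceil,\qquad\Lambda=\min\big\{L,\ 54\,\omega^2\lceil\log_2(32L^5WP^8)\rceil\big\}.$$

Group the iterations into *epochs* of $2W$ iterations. At the start of each epoch, set every $H_j:=0$.

**One iteration**

1. If $\mathcal E(u)\le\varepsilon^2$, stop.
2. Let $p$ solve $\mathrm S(0,2L)$. If $-\ell(p)\le\varepsilon^2/(16L)$ or $\nabla\phi(u)^Tp\le-\varepsilon^2$, experiment at $u+p$ and go to Step 6.
3. Let $d$ solve $\mathrm S(H,14\Lambda)$, and put $\delta=\max(\|d\|,\varepsilon/P)$.
4. If $\nabla\phi(u)^Td\le0$, set $\xi=1$ and $u'=u+\beta p$. Otherwise set $\xi=-1$ and $u'=u+\beta p+\theta d$. Experiment at $u'$ and then at $u''=u'+\tau p+\xi\theta d$. Record
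$$y_j=\xi\,\big(\nabla f_j(u'')-\nabla f_j(u')\big)/\theta.$$
5. If $\|y_j-H_jd\|\le3\Lambda\delta$ for all $j$, experiment at $u+d$. Otherwise, replace each $H_j$ that fails this test by its Frobenius projection onto $\{Z=Z^T:\|y_j-Zd\|\le2\Lambda\delta\}$.
6. Let $u$ be the latest experiment.

## 6. Proof of Feasibility, Monotonicity, and the Rate

Throughout this section, A1–A3 hold and $0<\varepsilon\le1/(16WL^2)$.

### 6.1. Steps Taken with an Accurate Model

**Lemma 6.1 (Progress or small FJ error).** *Let $u$ be feasible, let $\lambda\ge1$, let $d$ solve $\mathrm S(H,\lambda)$, and put $v=-q_H(d)$. Suppose that $\delta\ge\|d\|$, that $\lambda\delta^2\le v$, and that*

$$\|\nabla f_j(u+td)-\nabla f_j(u)-tH_jd\|\le\lambda\delta/2\qquad\text{for all }j\text{ and }t\in[0,1].\tag{6.1}$$

*Then $\phi(u+d)-\phi(u)\le-v/2$, and $g_j(u+d)\le-v/2$ for all $j$. If moreover $v\le\varepsilon^2/(8\lambda)$, then $\mathcal E(u+d)\le\varepsilon^2$.*

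*Proof.* Integrating (6.1) shows that each quadratic model errs by at most $\lambda\delta^2/2\le v/2$ at $d$. This proves the first claim.

If $v\le\varepsilon^2/(8\lambda)$, then $\|d\|<\varepsilon$. The optimality conditions for a maximum of smooth functions over a box give

$$\sum_j\mu_j(\nabla f_j(u)+H_jd)+2\lambda d-\zeta^L+\zeta^U=0.$$

Here the $\mu_j\ge0$ sum to 1 and are supported on the models that attain $q_H(d)$. The vectors $\zeta^L,\zeta^U\ge0$ are supported on the bounds active at $u+d$.

With these multipliers, the gradient residual at $u+d$ is at most $\frac52\lambda\delta$, and $|g_j(u+d)|\le\frac32v$ whenever $\mu_j>0$. Normalization can only shrink the multipliers. Hence $\mathcal E(u+d)\le\frac{25}4\lambda v+\frac94v^2\le\varepsilon^2$. ∎

The lemma always applies to $p$, with $H=0$, $\lambda=2L$ and $\delta=\|p\|$. If $\ell(p)=0$, then $p=0$, and the lemma shows that the method has already stopped in Step 1. An experiment made in Step 2 is therefore feasible and strictly improving.

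In the first case of Step 2, this experiment has FJ error at most $\varepsilon^2$. In the second case, $-\nabla\phi(u)^Tp\ge-\ell(p)\ge2L\|p\|^2$, so the cost falls by at least

$$-\nabla\phi(u)^Tp-\tfrac L2\|p\|^2\ge-\tfrac34\nabla\phi(u)^Tp\ge\tfrac34\varepsilon^2.\tag{6.2}$$

### 6.2. Safety of the Probes and of the Full Step

Every experiment of an iteration is a convex combination of $u$, $u+p$ and $u+d$. All experiments of an epoch thus lie in $\mathcal I$, within $\rho=2W\varepsilon$ of its starting point. Theorem 4.2 with $\sigma=\tau\varepsilon$ gives symmetric matrices $H_j^*$, fixed during the epoch, with $\|H_j^*\|_F\le L$ and

$$\|\nabla f_j(y')-\nabla f_j(y)-H_j^*(y'-y)\|\le\Lambda\|y'-y\|+\tau\varepsilon\tag{6.3}$$

for all $y,y'$ in this region. If $\Lambda=L$, we simply take $H_j^*=0$.

The next two lemmas concern an iteration that starts at a feasible $u$, reaches Step 3, and has $\|H_j-H_j^*\|_F\le L$ for all $j$. In such an iteration,

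$$\|H_j\|\le2L,\qquad\ell(p)<-\frac{\varepsilon^2}{16L},\qquad\nabla\phi(u)^Tp>-\varepsilon^2.\tag{6.4}$$

**Lemma 6.2 (The probes are safe and informative).** *The points $u'$ and $u''$ are feasible, $\phi(u'')<\phi(u')<\phi(u)$, and $\|y_j-H_j^*d\|\le2\Lambda\delta$ for all $j$.*

*Proof.* Each probe has the form $u+x$ with $x=\beta'p+\theta'd$, where $\beta\le\beta'\le2\beta$ and $\theta'\in\{0,\theta\}$. Thus $\|x\|\le3\beta\varepsilon$. Also, $\ell(d)\le q_H(d)+L\|d\|^2\le L\varepsilon^2$. By Taylor's theorem and the convexity of $\ell$, the quantities $\phi(u+x)-\phi(u)$ and $g_j(u+x)$ are at most

$$\ell(x)+\tfrac L2\|x\|^2\le\beta\varepsilon^2\Big(-\frac1{16L}+\frac L{P^2}+\frac{9L}{2P^4}\Big)<0.$$

The choice of $\xi$ ensures that $\xi\nabla\phi(u)^Td\le0$. Since $\|u''-u'\|\le2\theta\varepsilon$,

$$\phi(u'')-\phi(u')\le\tau\nabla\phi(u)^Tp+(3L\beta\varepsilon)(2\theta\varepsilon)\le\tau\varepsilon^2\Big(-\frac1{16L}+\frac{6L}{P^2}\Big)<0.$$

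Finally, (6.3) applied to $u'$ and $u''$ gives

$$\|y_j-H_j^*d\|\le\Lambda\|d\|+(L+\Lambda+1)\frac{\tau\varepsilon}\theta\le\Lambda\|d\|+\frac\varepsilon P\le2\Lambda\delta.\qquad∎$$

**Lemma 6.3 (The two outcomes of the test).**

1. *If the test in Step 5 fails, then $\|H_j-H_j^*\|_F^2$ decreases by at least 1 for each updated $j$.*
2. *If it passes, then $u+d$ is feasible and $\phi(u+d)<\phi(u'')$. Moreover, either $\mathcal E(u+d)\le\varepsilon^2$ or $\phi(u)-\phi(u+d)\ge\varepsilon^2/(224\Lambda)$.*

*Proof.* Compare $d$ with the candidate $tp$ in its subproblem, where $t=1/15$. Using (6.4), $\Lambda\le L$ and $2L\|p\|^2\le-\ell(p)$, we get

$$v:=-q_H(d)\ge-t\ell(p)-15Lt^2\|p\|^2\ge-\frac{\ell(p)}{30}>\frac{\varepsilon^2}{480L}.\tag{6.5}$$

In particular, $d\ne0$. Both $14\Lambda\|d\|^2$ and $14\Lambda\varepsilon^2/P^2$ are at most $v$, so $14\Lambda\delta^2\le v$.

Suppose that the test fails for $j$. By Lemma 6.2, the closed convex set onto which $H_j$ is projected contains $H_j^*$. The projection moves $H_j$ by at least $\Lambda\delta/\|d\|\ge1$. The Pythagorean inequality for projections then gives the first claim.

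Suppose that the test passes. Then $\|(H_j-H_j^*)d\|\le5\Lambda\delta$ for all $j$. By (6.3), the left side of (6.1) is at most $\Lambda\delta+\tau\varepsilon+5\Lambda\delta\le7\Lambda\delta$. Lemma 6.1 with $\lambda=14\Lambda$ gives feasibility and the stated alternative.

It remains to compare $u+d$ with $u''$. Put $\Gamma=\phi(u)-\phi(u+d)$. By Lemma 6.1 and (6.5), $\Gamma>\varepsilon^2/(960L)$. Taylor's theorem gives $-\nabla\phi(u)^Td\le\Gamma+L\varepsilon^2/2$. Together with (6.4), this yields

$$\phi(u)-\phi(u'')\le2\beta\varepsilon^2+\theta\big(\Gamma+\tfrac L2\varepsilon^2\big)+\tfrac92L\beta^2\varepsilon^2\le\theta\Gamma+3\beta\varepsilon^2<\Gamma.\qquad∎$$

### 6.3. The Number of Experiments

**Theorem 6.4 (Feasible-side convergence at a rate governed by the clique number).** *Under A1–A3, and for $0<\varepsilon\le1/(16WL^2)$, every experiment of the probe-and-step method is feasible and has strictly lower cost than the preceding one. Moreover,*

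$$N\le1344\,\Lambda\frac\Delta{\varepsilon^2}+3W+3=O\Big(\omega^2\log\big((m+1)nb\big)\frac\Delta{\varepsilon^2}+(m+1)n^2b^2\Big).$$

*Proof.* The bound $\|H_j-H_j^*\|_F\le L$ holds at the start of each epoch and is preserved by Lemma 6.3. Feasibility and strict improvement then follow by induction from Section 6.1 and Lemmas 6.2 and 6.3.

Call an iteration *productive* if it lowers the cost by at least $\varepsilon^2/(224\Lambda)$. There are at most $224\Lambda\Delta/\varepsilon^2$ such iterations. By (6.2) and Lemma 6.3, every iteration is productive, fails its test, or ends at a point with FJ error at most $\varepsilon^2$.

The sum $\sum_j\|H_j-H_j^*\|_F^2$ starts each epoch at no more than $W$. At most $W$ of the epoch's $2W$ iterations therefore fail the test. Consequently, if the first $T$ iterations all end with error above $\varepsilon^2$, at least $(T-W)/2$ of them are productive. This gives $T\le448\Lambda\Delta/\varepsilon^2+W$. Each iteration uses at most three experiments, and the bound follows. ∎

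## 7. Examples

In both examples, the probe-and-step method uses only information that is also available to the method of [1].

### 7.1. Minimizing over a Box with a Random Interaction Graph

Let $m=0$ and $b=1$, and include each edge of $G$ independently with probability $1/2$. We recall the estimate of Erdős [20]. For $k=\lceil2\log_2n\rceil$, the probability that $G$ has a clique or an independent set of size $k$ is at most

$$2\binom nk2^{-k(k-1)/2}\le\frac{2^{1+k/2}}{k!}\longrightarrow0.$$

Almost every graph thus has $\omega\le2\log_2n$. Constant weights in (1.3) show that it also has $\chi_f\ge n/(2\log_2n)$. Theorems 3.2, 3.3 and 6.4 now give the following.

**Corollary 7.1 (A nearly linear gain).** *Let $m=0$ and $b=1$. With probability tending to 1 as $n\to\infty$, the graph $G$ has the following properties for every $\Delta>0$ and all sufficiently small $\varepsilon$.*

- *Every Taylor-certified method needs at least $n\Delta/(1024\,\varepsilon^2\log_2n)$ experiments on some linear problem with gap $\Delta$.*
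- *The probe-and-step method needs $O(\Delta\log^3n/\varepsilon^2)$ experiments on every problem with gap $\Delta$ that satisfies A1–A3.*
- *No monotone method improves on the worst case of the probe-and-step method by more than a factor $O(\log^2n)$.*

The gain is $\Omega(n/\log^4n)$, against the ceiling $O(n)$ of Corollary 3.4.

Here A3 requires $\eta$ to be quasi-polynomially small. A polynomial gain remains when $\eta=1/(48n^4)$. Kim [21] proved that, for large $n$, there are triangle-free graphs with independence number $O(\sqrt{n\log n})$. For these graphs, the same theorems give a gain of $\Omega(\sqrt n/\log^{3/2}n)$.

### 7.2. Minimizing along a Linear Constraint in Two Variables

With constraints, the gain is no longer bounded in terms of $n$. Let $n=2$, let $G$ be a single edge, and take the problem

$$
\begin{array}{rl}
\text{minimize}&(u_1-u_2)-a(u_1+u_2)\\
\text{subject to}&u_2-u_1\le0,\qquad u\in[0,R]^2,
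\end{array}\tag{7.1}
$$

started at the origin, with $a=8\varepsilon$ and $R=\Delta/(2a)$. Its cost gap is $\Delta$. The constraint may be known exactly, which makes it a numerical constraint in the terminology of [1].

**Theorem 7.2 (An unbounded gain in two variables).** *Let $\varepsilon\le\min(1/80,\Delta/16)$. On (7.1), every feasible-side Taylor-certified method has $N\ge2^{-14}b\Delta/\varepsilon^2$. For sufficiently small $\varepsilon$, depending on $b$ and $\Delta$, the probe-and-step method has $N=O(\log(2b)\Delta/\varepsilon^2)$ on every problem with $n=2$, $m=1$ and gap $\Delta$ that satisfies A1–A3.*

*Proof.* The upper bound is Theorem 6.4. For the lower bound, suppose first that a feasible point with $u_1+u_2\le R/2$ has FJ error at most $\varepsilon^2$. Since $R\ge1$, we have $\zeta_i^U\le2\varepsilon$. Adding the two components of the gradient residual gives

$$2a\mu_0+\zeta_1^L+\zeta_2^L\le6\varepsilon,$$

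so $\mu_0\le3/8$. The first component gives $\mu_1\le\mu_0+3\varepsilon$. The multipliers then sum to at most $3/4+13\varepsilon<1$, which is impossible. The method must therefore raise $u_1+u_2$ above $R/2$.

A step $d$ satisfying (1.2) lowers the cost by

$$\gamma=a(d_1+d_2)-(d_1-d_2)\ge b|d_1d_2|.$$

Since $(d_1+d_2)^2=(d_1-d_2)^2+4d_1d_2$,

$$|d_1+d_2|\le|d_1-d_2|+2\sqrt{\gamma/b}\le a|d_1+d_2|+\gamma+2\sqrt{\gamma/b}.$$

By feasibility, the decreases $\gamma$ sum to at most $\Delta$. Summing over the steps and applying the Cauchy–Schwarz inequality gives

$$(1-a)R/2\le\Delta+2\sqrt{N\Delta/b}.$$

As $\Delta=2aR$ and $a\le1/10$, it follows that $2\sqrt{N\Delta/b}\ge R/4$. Hence $N\ge b\Delta/(256a^2)=2^{-14}b\Delta/\varepsilon^2$. ∎

## 8. Concluding Remarks

The monotonicity condition of [1] is exact for a method that knows only its current experiment, and yet it can be far from optimal over a run. For bound-constrained problems under A1–A3, its cost is the fractional chromatic number of the interaction graph. The cost of monotonicity itself lies between the clique number and its square, up to a logarithm. For $b=1$ and almost every graph, these costs differ by nearly the largest possible factor.

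Several limitations remain.

- The gap between $\omega$ and $\omega^2\log(nb)$ is open.
- Theorem 4.2 requires the non-edge bound $\eta$ to be very small, and we do not know how far this can be relaxed.
- For unknown constraints, the new method needs their curvature bounds, whereas [1] needs only bounds on their first derivatives. We claim no improvement of the feasibility condition of [1].
- Only experiments are counted, and the subproblems are nonconvex. The probes also rely on exact gradients at very short distances, and the constants are large. The method shows what is possible in principle and is not yet a practical solver.
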